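# Bounding the Degree-$M$ Bethe Permanent by the Bethe Permanent

Claude

*Autonomous unpublished manuscript*

**Abstract**—The degree-$M$ Bethe permanent $\operatorname{perm}_{\mathrm B,M}(\theta)$ of a non-negative $m\times m$ matrix $\theta$ is the $M$th root of the average permanent of its liftings of degree $M$. It lies between the Bethe permanent $\operatorname{perm}_{\mathrm B}(\theta)$ and the permanent, and it approaches the former as $M$ grows. In this paper, we ask how far above its limit it can be. We prove that $\operatorname{perm}_{\mathrm B,M}(\theta)\le (M+1)^{m/(2M)}\operatorname{perm}_{\mathrm B}(\theta)$ for all $m$ and $M$. The constant is attained for every $M$ and every even $m$, and we find all matrices with positive permanent that attain it. Thus the degree needed for a given accuracy per row does not depend on the size of the matrix. The case $M=1$ is the theorem of Anari and Rezaei, whose inequality for probability vectors is one ingredient of our proof.

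**Index Terms**—Bethe permanents, entropy, exponent matrices, matrix lifts, permanents.

## I. Introduction

### A. Bethe permanents and degree-$M$ Bethe permanents

The Bethe permanent is an efficiently computable approximation to the permanent of a non-negative matrix. Vontobel [1] showed that it also has a combinatorial meaning. Replace each entry of $\theta$ by that entry times a random $M\times M$ permutation matrix, average the permanent of the result, and take the $M$th root. This gives $\operatorname{perm}_{\mathrm B,M}(\theta)$, and letting $M\to\infty$ gives $\operatorname{perm}_{\mathrm B}(\theta)$.

Smarandache and Haenggi [2] study these liftings through the exponent matrices of their permanent-products. Their final theorem is the chain
$$\operatorname{perm}_{\mathrm B}(\theta)\le \operatorname{perm}_{\mathrm B,M}(\theta)\le \operatorname{perm}(\theta).\tag{1}$$
The first inequality follows from [1] and a theorem of Gurvits [3]. The second was established by Huang, Kashyap, and Vontobel [4], who report that the argument in [2] is incomplete. We use the terminology of [2] but none of its proofs.

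The chain (1) does not say where its middle term lies. How close to the left end must it be for a given $M$? In particular, is a lifting of fixed degree enough when the matrix is very large and dense, so that every lifting has short cycles?

Two general bounds are available on the ratio $\operatorname{perm}_{\mathrm B,M}(\theta)/\operatorname{perm}_{\mathrm B}(\theta)$. Anari and Rezaei [5] proved that $\operatorname{perm}(\theta)\le 2^{m/2}\operatorname{perm}_{\mathrm B}(\theta)$. With (1), this bounds the ratio by $2^{m/2}$, which does not improve with $M$. Counting exponent matrices bounds it by $(M+1)^{O(m^2/M)}$, which is useful only when $M$ grows with $m$.

In this paper, we show that every non-negative $m\times m$ matrix satisfies
$$\operatorname{perm}_{\mathrm B,M}(\theta)\le (M+1)^{m/(2M)}\operatorname{perm}_{\mathrm B}(\theta)\tag{2}$$
for all $M\ge1$. For even $m$, the constant cannot be lowered for any $M$.

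### B. Related work

The bound of [5], which is the case $M=1$ of (2), has recently been refined in other directions. Anari [6] and Narang and Perkins [7] analyze the matrices for which it is nearly tight and obtain better approximation algorithms. Dong and Jain [8] give optimal bounds in terms of the girth. These do not answer our question, since for $m>M$ every lifting of a positive matrix contains a four-cycle.

For finite degrees, [4] compares $\operatorname{perm}_{\mathrm B,M}$ with the right end of (1), and [9], [10] study $M=2$ for particular families of matrices. Greenhill, Janson, and Ruciński [11] find the asymptotic mean number of perfect matchings in random lifts of a fixed regular graph as $M\to\infty$.

Our proof reveals a random object in a random order. This idea comes from Radhakrishnan [12] and is the basis of [5]; we use its continuous form, as in [13]. Lemma 8 is a version of the information–estimation identities for Poisson and binomial channels [14], [15], and (14) is a one-row version of the recursion in [4]. The main new steps are the exchange argument of Lemma 12 and the estimate of Lemma 14.

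### C. Paper outline

Section I-D fixes the notation and states the results that we quote. Section II-A gives the matrices for which (2) is an equality. Sections II-B and II-C reduce (2) to a statement about one row of a random exponent matrix, and Sections II-D and II-E prove the two estimates that this statement needs. They are combined in Section II-F. Section II-G contains (2), its equality case, and its consequences. Section III concludes the paper, and the appendix works out a numerical example.

### D. Notations and definitions

We write $[m]\triangleq\{1,\dots,m\}$, $\mathbf e_j$ for the $j$th unit vector, and $\mathbf 1$ for the all-one vector. Logarithms are natural, $0^0=1$, and $\psi(x)\triangleq x\log x$ with $\psi(0)=0$. The letter $H$ denotes Shannon entropy. The permanent of $\theta=(\theta_{ij})$ is the sum of its *permanent-products* $\prod_i\theta_{i\sigma(i)}$ over all permutations $\sigma$ of $[m]$.

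**Definition 1.** Let $\theta$ be a non-negative $m\times m$ matrix, and let $\mathbf P=(P_{ij})$ be an $m\times m$ array of $M\times M$ permutation matrices. The *$\mathbf P$-lifting* $\theta^{\uparrow\mathbf P}$ is the block matrix $(\theta_{ij}P_{ij})$. With $\langle\cdot\rangle$ denoting the average over all such arrays, set
$$Z_M(\theta)\triangleq\big\langle\operatorname{perm}(\theta^{\uparrow\mathbf P})\big\rangle,\qquad \operatorname{perm}_{\mathrm B,M}(\theta)\triangleq Z_M(\theta)^{1/M},\qquad \operatorname{perm}_{\mathrm B}(\theta)\triangleq\limsup_{M\to\infty}\operatorname{perm}_{\mathrm B,M}(\theta).$$

**Definition 2.** For a probability vector $p$ on $[m]$, let
$$\Lambda(p)\triangleq-\sum_j\psi(1-p_j),\qquad B(p)\triangleq H(p)-\Lambda(p).$$
Draw $J$ from $p$ and, independently, $t$ uniformly from $[0,1]$. Let the random set $A$ contain $J$, and contain each other index independently with probability $t$. Equivalently, $A$ consists of $J$ and the indices that follow it in a uniformly random ordering of $[m]$. Writing $p(A)=\sum_{j\in A}p_j$, set
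$$g(p)\triangleq\mathbb E\log p(A)+\Lambda(p).$$

Besides the Birkhoff–von Neumann theorem, we rely on the following results.

**Theorem 3** ([1, Sections IV and VI, Corollary 15, Lemma 54], [3]). *The function $B$ is concave on the set of probability vectors. Moreover, let $\theta$ be non-negative with $\operatorname{perm}(\theta)>0$. Then:*

1. *$\log\operatorname{perm}_{\mathrm B}(\theta)$ is the maximum of*
$$\beta_\theta(\Gamma)\triangleq\sum_{i,j}\gamma_{ij}\log\theta_{ij}+\sum_iB(\gamma_i)$$
*over the doubly stochastic matrices $\Gamma=(\gamma_{ij})$ that vanish wherever $\theta$ does. Here $\gamma_i$ is the $i$th row of $\Gamma$.*
2. *Every lifting of degree $M$ satisfies $\operatorname{perm}(\theta^{\uparrow\mathbf P})\ge\operatorname{perm}_{\mathrm B}(\theta^{\uparrow\mathbf P})=\operatorname{perm}_{\mathrm B}(\theta)^M$.*

**Theorem 4** ([5, Lemma 10]; equality case from [6, Lemma 9]). *Every probability vector $p$ satisfies $g(p)\le\frac12\log2$. Equality holds only if two entries of $p$ equal $1/2$.*

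## II. The Average Permanent of a Matrix-Lift

### A. Tightness of the bound

We begin with the computation, known from [1], that suggests the constant in (2).

**Example 5.** Let $\theta=\begin{bmatrix}a&b\\c&d\end{bmatrix}$. After permuting rows and columns, a random lifting becomes $\begin{bmatrix}aI&bI\\cI&dQ\end{bmatrix}$, where $Q$ is a uniformly random permutation matrix. Each cycle of $Q$ of length $\ell$ contributes a factor $(ad)^\ell+(bc)^\ell$ to the permanent. The permanent is therefore the sum of $(ad)^{|S|}(bc)^{M-|S|}$ over the $Q$-invariant sets $S\subseteq[M]$. A set of size $k$ is invariant with probability $1/\binom Mk$, so
$$Z_M(\theta)=\sum_{k=0}^M(ad)^k(bc)^{M-k},\qquad \operatorname{perm}_{\mathrm B}(\theta)=\max(ad,bc).$$
If $ad=bc$, then $Z_M(\theta)=(M+1)\operatorname{perm}_{\mathrm B}(\theta)^M$. Since $Z_M$ is multiplicative over diagonal blocks, a block-diagonal matrix with $m/2$ such blocks gives equality in (2). $\square$

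### B. The random exponent matrix

A permanent-product of $\theta^{\uparrow\mathbf P}$ that avoids the zeros of the matrices $P_{ij}$ has the form $\theta^R\triangleq\prod_{i,j}\theta_{ij}^{r_{ij}}$. Here $R=(r_{ij})$ is a non-negative integer matrix whose rows and columns all sum to $M$. As in [2], we call such a matrix an *exponent matrix*. We denote its $i$th row by $r_i$.

For a non-negative integer vector $r$ with sum $k$, let
$$c_k(r)\triangleq(k!)^2\prod_j\frac{(k-r_j)!}{k!\,r_j!}.\tag{3}$$
Zero entries do not affect $c_k(r)$, and $c_k(r)=1$ if $r$ has at most two non-zero entries. The next formula is known [1], [4], and we include its short proof.

**Lemma 6.** *$Z_M(\theta)=\sum_R\theta^R\prod_ic_M(r_i)$, where the sum is over all exponent matrices.*

*Proof:* Fix $R$. Split the $M$ rows of each block row $i$ into sets of sizes $r_{i1},\dots,r_{im}$, and split the columns of each block column in the same way. There are $(M!)^{2m}/\prod_{i,j}(r_{ij}!)^2$ choices. A choice gives a permanent-product exactly when each $P_{ij}$ maps its chosen rows onto its chosen columns. This has probability $\prod_{i,j}\binom M{r_{ij}}^{-1}$, and the product of the two numbers is $\prod_ic_M(r_i)$. $\blacksquare$

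By the Birkhoff–von Neumann theorem, every exponent matrix is a sum of $M$ permutation matrices. Hence $\operatorname{perm}(\theta)=0$ implies $Z_M(\theta)=0$ for all $M$, and then (2) is trivial. From now on we assume $\operatorname{perm}(\theta)>0$.

**Definition 7.** The *random exponent matrix* of $\theta$ takes the value $R$ with probability $\theta^R\prod_ic_M(r_i)/Z_M(\theta)$. Its normalized mean is the doubly stochastic matrix $\Gamma\triangleq\mathbb ER/M$.

Taking the expected logarithm of this probability gives
$$\log Z_M(\theta)=H(R)+\sum_i\mathbb E\log c_M(r_i)+M\sum_{i,j}\gamma_{ij}\log\theta_{ij}.\tag{4}$$

### C. Decomposing the entropy of the exponent matrix

The bound $H(R)\le\sum_iH(r_i)$ loses a factor of two in Example 5, where either row determines the other. We therefore divide the entropy among the rows more carefully. Picture $r_{ij}$ tokens in position $(i,j)$, and reveal each token independently with probability $s$, where $s$ runs from $0$ to $1$.

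Formally, let $x$ be a random non-negative integer vector with finitely many values. An *$s$-sample* of $x$ is a vector $u$ whose entries are, given $x$, independent with laws $\operatorname{Bin}(x_l,s)$. For a random variable $F$ whose law depends on $s$, write
$$\mathcal I[F]\triangleq\int_0^1\mathbb E[F]\,\frac{ds}{1-s}.$$
Every $F$ below is a linear combination of terms $\psi(y)$, where $y\ge0$ is bounded and $\mathbb Ey=O(1-s)$. Since $|\psi(y)|=O(\sqrt y)$ on bounded intervals, all these integrals converge absolutely.

The beta integral gives
$$\int_0^1\nu\binom k\nu(1-s)^{\nu-1}s^{k-\nu}\,ds=1,\qquad \nu\in[k].\tag{5}$$
Multiplying by $\log\nu$ and summing over $\nu$, we obtain
$$\mathcal I[\psi(y)]=\log k!\qquad\text{for } y\sim\operatorname{Bin}(k,1-s).\tag{6}$$

**Lemma 8.** *Let $u$ be an $s$-sample of $x$, and let $\hat x\triangleq\mathbb E[x\mid u]$. Then*
$$H(x)=\sum_l\Big(\mathbb E\log x_l!-\mathcal I[\psi(\hat x_l-u_l)]\Big).$$

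*Proof:* The function $h(s)\triangleq H(x\mid u)$ is continuous on $[0,1]$ and smooth on $(0,1)$, with $h(0)=H(x)$ and $h(1)=0$. Differentiating the binomial probabilities shows that, for a fixed function $F$,
$$\frac d{ds}\mathbb EF(x,u)=\frac1{1-s}\sum_l\mathbb E\Big[(x_l-u_l)\big(F(x,u+\mathbf e_l)-F(x,u)\big)\Big],$$
where terms with $u_l=x_l$ are zero.

Apply this to $F=\log\Pr(x\mid u)$. Any dependence of $F$ itself on $s$ contributes nothing, because $\sum_x\Pr(x\mid u)=1$. By Bayes' rule,
$$\Pr(x\mid u+\mathbf e_l)=\Pr(x\mid u)\,\frac{x_l-u_l}{\hat x_l-u_l}.$$
Therefore
$$-h'(s)=\frac1{1-s}\sum_l\mathbb E\big[\psi(x_l-u_l)-\psi(\hat x_l-u_l)\big].$$
Integrate over $s$ and use (6), conditionally on $x$. $\blacksquare$

From the point of view of a single row $r$, column $j$ holds $r_j$ tokens inside the row and $M-r_j$ tokens outside it.

**Definition 9.** A *random row* is any random vector $r$ of $m$ non-negative integers with sum $M$. Let $(u,v)$ be an $s$-sample of $(r,\,M\mathbf 1-r)$, and let $\hat r\triangleq\mathbb E[r\mid u,v]$. The *inner* and *outer entropies* of $r$ are
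$$H_{\rm in}(r)\triangleq\sum_j\Big(\mathbb E\log r_j!-\mathcal I[\psi(\hat r_j-u_j)]\Big),$$
$$H_{\rm out}(r)\triangleq\sum_j\Big(\mathbb E\log (M-r_j)!-\mathcal I[\psi(M-\hat r_j-v_j)]\Big).$$

Lemma 8, applied to $x=(r,M\mathbf 1-r)$, gives
$$H_{\rm in}(r)+H_{\rm out}(r)=H(r).\tag{7}$$

**Lemma 10.** *The random exponent matrix satisfies $H(R)\le\sum_iH_{\rm in}(r_i)$.*

*Proof:* Let $U=(u_{ij})$ be an $s$-sample of $R$. Fix $i$, and put $u_j=u_{ij}$ and $v_j=\sum_{i'\ne i}u_{i'j}$. The columns of $R$ sum to $M$, so $(u,v)$ is an $s$-sample of $(r_i,M\mathbf 1-r_i)$. Since $(u,v)$ is a function of $U$ and $\psi$ is convex,
$$\mathbb E\,\psi\big(\mathbb E[r_{ij}\mid U]-u_{ij}\big)\ge\mathbb E\,\psi\big(\mathbb E[r_{ij}\mid u,v]-u_{ij}\big).$$
Thus, in the formula of Lemma 8 for $H(R)$, the terms of row $i$ sum to at most $H_{\rm in}(r_i)$. $\blacksquare$

**Example 11.** For the $2\times2$ all-one matrix, a row is $(k,M-k)$ with $k$ uniform on $\{0,\dots,M\}$. The outside counts $(M-k,k)$ are the same numbers in reverse order. By symmetry and (7), $H_{\rm in}=H_{\rm out}=\frac12\log(M+1)$. Hence Lemma 10 holds with equality. $\square$

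### D. The relation between the inner and the outer entropy

With three or more columns, the symmetry of Example 11 is lost, but part of it survives. The tokens in the row but outside column $j$ number $M-r_j$, and so do the tokens in column $j$ but outside the row. The two families differ in that tokens of the first carry column labels. Exchanging the families gives an inequality.

**Lemma 12.** *For every random row, every $j$, and every $s\in(0,1)$,*
$$\mathbb E\,\psi(M-\hat r_j-v_j)\le\mathbb E\,\psi\Big(M-\hat r_j-\sum_{l\ne j}u_l\Big).$$

*Proof:* Put
$$N=M-r_j,\qquad \hat N=M-\hat r_j,\qquad a=\sum_{l\ne j}u_l,\qquad b=v_j,\qquad Y=\big(u_j,(v_l)_{l\ne j}\big).$$
Given $r$, the variables $Y,a,b$ are independent, and both $a$ and $b$ have law $\operatorname{Bin}(N,s)$.

We may generate the rest of $u$ as follows. Given $r$, and independently of $(Y,a,b)$, choose a uniformly random word $L=(L_1,\dots,L_N)$ that contains each letter $l\ne j$ exactly $r_l$ times. Let $u_l$ count the letter $l$ among $L_1,\dots,L_a$. Given $(r,u,v)$, all orders of these $a$ letters are equally likely, so their order carries no further information about $r$. Thus
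$$\hat N=\mathbb E[N\mid Y,a,b,L_1,\dots,L_a].$$

We must show that $\mathbb E[\psi(\hat N-a)-\psi(\hat N-b)]\ge0$. The event $a=b$ contributes zero. For integers $a_0>b_0\ge0$, pair the events
$$\mathcal E=\{a=a_0,\ b=b_0\},\qquad\mathcal E'=\{a=b_0,\ b=a_0\}.$$
They have the same probability, which we may assume to be positive. The triple $(r,Y,L)$ has the same conditional law $\mu$ given either event, and $N\ge a_0$ under $\mu$.

For $c\in\{a_0,b_0\}$, let $N_c\triangleq\mathbb E_\mu[N\mid Y,L_1,\dots,L_c]$. Then $\hat N=N_{a_0}$ on $\mathcal E$, and $\hat N=N_{b_0}$ on $\mathcal E'$. The two events together contribute
$$\Pr(\mathcal E)\;\mathbb E_\mu\big[\chi(N_{a_0})-\chi(N_{b_0})\big],\qquad\text{where }\chi(x)\triangleq\psi(x-a_0)-\psi(x-b_0).$$
Now $\chi''(x)=\frac1{x-a_0}-\frac1{x-b_0}>0$ for $x>a_0$, so $\chi$ is convex on $[a_0,\infty)$. Also, $N_{b_0}$ is a conditional expectation of $N_{a_0}$ under $\mu$. By Jensen's inequality, the contribution is non-negative. $\blacksquare$

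**Lemma 13.** *Let $r$ be a random row and $\gamma\triangleq\mathbb Er/M$. Then*
$$H_{\rm in}(r)-H_{\rm out}(r)+\mathbb E\log c_M(r)\le MB(\gamma)+2g(\gamma)-\Lambda(\gamma).$$

*Proof:* We will twice use the following identity, valid for $n>0$ and a probability vector $p$ of length $d$:
$$\sum_j\big[\psi(n-np_j)-\psi(np_j)\big]=nB(p)+(d-2)\psi(n).\tag{8}$$

Let $n\triangleq M-\sum_lu_l$ be the number of unrevealed tokens in the row. When $n\ge1$, the vector $\pi\triangleq(\hat r-u)/n$ is a probability vector, and
$$\hat r_j-u_j=n\pi_j,\qquad M-\hat r_j-\sum_{l\ne j}u_l=n-n\pi_j.$$
When $n=0$, both left sides vanish, and we read $nB(\pi)$ as zero. Lemma 12, (8), and (6) give
$$H_{\rm in}(r)-H_{\rm out}(r)\le\sum_j\mathbb E\log\frac{r_j!}{(M-r_j)!}+(m-2)\log M!+\mathcal I[nB(\pi)].$$
By (3), the first two terms on the right sum to $-\mathbb E\log c_M(r)$. It remains to bound
$$\mathcal I[nB(\pi)]=\sum_{\nu=1}^M\int_0^1\mathbb E[B(\pi)\mid n=\nu]\,\rho_\nu(s)\,ds,\qquad\rho_\nu(s)\triangleq\frac{\nu\Pr(n=\nu)}{1-s}.\tag{9}$$
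Each $\rho_\nu$ is a probability density, by (5).

The variable $n$ is independent of $r$. Given $r$ and $n=\nu$, the unrevealed tokens form a uniformly random $\nu$-subset of the row. Hence $\mathbb E[\pi\mid n=\nu]=\gamma$. By the concavity of $B$, each term of (9) is at most $B(\gamma)$. We use this bound for $\nu\ge2$.

For $\nu=1$ we need more. Condition on $n=1$, so that $r-u=\mathbf e_J$. Then $J$ has law $\gamma$, and $\pi$ is its conditional law given $(u,v)$. Form a set $A$ from $[m]$ by deleting each index $j$ that satisfies $u_j+v_j=M$, independently with probability $s^{u_j}$.

The index $J$ is never deleted, since $u_J+v_J\le M-1$. For $j\neq J$ we have $u_j=r_j$. So, given $(r,J)$, the other indices are deleted independently, each with probability
$$s^{M-r_j}\cdot s^{r_j}=s^M.$$
Under the density $\rho_1(s)=Ms^{M-1}$, the number $t=1-s^M$ is uniform on $[0,1]$. Thus $(J,A)$ is distributed as in Definition 2 with $p=\gamma$.

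For each fixed $s$, the law of $J$ given $A$ is $\gamma_A$, the restriction of $\gamma$ to $A$ normalized to have sum one. Since $A$ and $J$ are independent given $(u,v)$, we have $\mathbb E[\pi\mid A]=\gamma_A$. By concavity, the term $\nu=1$ of (9) is at most $\mathbb EB(\gamma_A)$.

Finally, we compute this expectation. For a non-empty set $S$, we have $\Pr(A=S)=\gamma(S)\,\omega_{|S|}$, where $\omega_k\triangleq(k-1)!(m-k)!/m!$. By (8),
$$\mathbb EB(\gamma_A)=\sum_{S\neq\emptyset}\omega_{|S|}\Big(\sum_{j\in S}\big[\psi(\gamma(S\setminus\{j\}))-\psi(\gamma_j)\big]-(|S|-2)\,\psi(\gamma(S))\Big).$$
We have $(m-k)\omega_{k+1}=k\omega_k$ for $1\le k<m$, and $\psi(0)=\psi(1)=0$. Hence the terms $\psi(\gamma(S\setminus\{j\}))$ cancel the terms $|S|\psi(\gamma(S))$ in the sum. Also, $\sum_{S\ni j}\omega_{|S|}=1$ for every $j$. What is left is
$$\mathbb EB(\gamma_A)=H(\gamma)+2\,\mathbb E\log\gamma(A)=B(\gamma)+2g(\gamma)-\Lambda(\gamma).$$
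Adding the other $M-1$ terms of (9) proves the lemma. $\blacksquare$

### E. Removing tokens from a row

Lemma 13 bounds the difference of the two entropies. To bound their sum $H(r)$, we remove the tokens of the row one at a time. The next lemma controls a single step.

**Lemma 14.** *Let $\gamma$ be a probability vector of length $d\ge2$ with positive entries, and define*
$$f(q)\triangleq\sum_j\gamma_j\prod_{l\ne j}\frac{1-q_l}{1-\gamma_l}.$$
*Let $z$ be a random non-negative integer vector with sum $k\ge2$ and mean $k\gamma$. Obtain $z'$ from $z$ by removing one of its $k$ tokens uniformly at random. Then*
$$\mathbb Ef(z'/k)\le1+\frac1k.$$

*Proof:* We treat $k=2$ and $k=3$ directly, and $k\ge4$ by writing $f$ as a determinant.

*The cases $k=2,3$.* Let $\Pi=\prod_l(1-\gamma_l)$, $w_j=\gamma_j(1-\gamma_j)/\Pi$, and $W=\sum_jw_j$. Then $f(q)=\sum_jw_j\prod_{l\ne j}(1-q_l)$.

Let $E_2,E_3$ be the elementary symmetric polynomials of $\gamma$ of degrees two and three. Bonferroni's inequality gives $\Pi\ge E_2-E_3$, and Newton's identity gives $1-\sum_j\gamma_j^3=3(E_2-E_3)$. Hence
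$$W+\sum_j\gamma_jw_j=\frac{1-\sum_j\gamma_j^3}{\Pi}\le3.\tag{10}$$

If $k=2$, then $z'=\mathbf e_a$, where $a$ has law $\gamma$. Since $f(\mathbf e_a/2)=\frac12(W+w_a)$, (10) gives the bound $3/2$.

If $k=3$, then $z'=\mathbf e_a+\mathbf e_b$, where $a$ and $b$, taken in random order, each have law $\gamma$. Direct evaluation gives
$$f(z'/3)=\begin{cases}\frac49W+\frac29(w_a+w_b),&a\ne b,\\[2pt] \frac49W+\frac29(w_a+w_b)-\frac19(W-2w_a),&a=b.\end{cases}$$
We have $2w_a\le W$, because $\gamma_a(1-\gamma_a)=\sum_{j\ne a}\gamma_j\gamma_a\le\sum_{j\ne a}\gamma_j(1-\gamma_j)$. So (10) gives the bound $\frac49\cdot3=\frac43$.

*The case $k\ge4$.* Put $p=z/k$. Since $f$ is affine in each variable,
$$\mathbb E[f(z'/k)\mid z]=f(p)+\frac Dk,\qquad D\triangleq-\sum_lp_l\,\partial_lf(p).\tag{11}$$

Let $V$ be a $d\times(d-1)$ matrix whose columns, together with $(\sqrt{\gamma_l})_l$, form an orthonormal basis. For $y\in\mathbb R^d$, define
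$$T(y)\triangleq V^{\mathsf T}\operatorname{diag}\Big(\frac{y_l}{1-\gamma_l}\Big)V.$$
Row $l$ of $V$ has squared norm $1-\gamma_l$, so $\operatorname{tr}T(y)=\sum_ly_l$. The minor of $V$ that omits row $j$ is, up to sign, a cofactor of an orthogonal matrix, and its square is $\gamma_j$. The Cauchy–Binet formula therefore gives $f(q)=\det T(\mathbf 1-q)$.

Let $X=T(\mathbf 1-p)$ and $C=T(\gamma)$. Both are positive semidefinite, with traces $d-1$ and $1$. Since $T(\mathbf 1-\gamma)=I$, we have
$$\mathbb EX=I,\qquad T(p)=C+I-X.$$
As $T(p)$ is positive semidefinite, $X\preceq I+C\preceq2I$. The eigenvalues $x_1,\dots,x_{d-1}$ of $X$ thus lie in $[0,2]$ and have average $1$. In particular, $\Delta\triangleq f(p)=\prod_lx_l\le1$.

Differentiating the determinant gives $D=\operatorname{tr}\big(\operatorname{adj}(X)(C+I-X)\big)$. In an orthonormal eigenbasis of $X$, the diagonal entries $\kappa_i$ of $C$ are non-negative and sum to one, and
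$$D+\operatorname{tr}\big(C(X-I)\big)-1=\sum_i\kappa_i\Phi_i,\qquad \Phi_i\triangleq\prod_{h\ne i}x_h+x_i-2+\sum_l(1-x_l)\prod_{h\ne l}x_h.\tag{12}$$
We claim that, for all numbers $x_l\in[0,2]$ with average $1$,
$$\Phi_i\le4(1-\Delta).\tag{13}$$

By continuity, we may assume that all $x_l$ are positive. Put $\lambda_l=x_l-1\in(-1,1]$. Using $\sum_l\lambda_l=0$ and $1/x_l+x_l-2=\lambda_l^2/x_l$, we get
$$\Phi_i=\Delta\Big(\frac{2\lambda_i^2}{x_i}+\sum_{l\ne i}\frac{\lambda_l^2}{x_l}\Big)-(1-\lambda_i)(1-\Delta).$$
Let $\eta_l\triangleq e^{\lambda_l}/x_l-1\ge0$. Then $\prod_l(1+\eta_l)=1/\Delta$, so $\Delta\sum_l\eta_l\le1-\Delta$. The inequality $e^\lambda\ge1+\lambda+\lambda^2/2+\lambda^3/6$ gives
$$\frac{\lambda_l^2}{x_l}\le\frac6{3+\lambda_l}\,\eta_l.$$
For $l\ne i$, we have $6/(3+\lambda_l)\le3\le5-\lambda_i$. For $l=i$, we have $12/(3+\lambda_i)\le5-\lambda_i$, since this is equivalent to $(1+\lambda_i)(3-\lambda_i)\ge0$. Therefore
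$$\Phi_i\le(5-\lambda_i)(1-\Delta)-(1-\lambda_i)(1-\Delta),$$
which is (13).

The matrix $C$ is deterministic and $\mathbb EX=I$. Taking expectations in (12) thus gives $\mathbb ED\le1+4\,\mathbb E(1-\Delta)$. By (11) and $k\ge4$,
$$\mathbb Ef(z'/k)\le1+\frac1k-\Big(1-\frac4k\Big)\mathbb E(1-\Delta)\le1+\frac1k.\qquad\blacksquare$$

**Lemma 15.** *Let $r$ be a random row and $\gamma\triangleq\mathbb Er/M$. Then*
$$H(r)+\mathbb E\log c_M(r)\le MB(\gamma)+\Lambda(\gamma)+\log\frac{M+1}2.$$

*Proof:* Discard the coordinates with $\gamma_j=0$, which changes neither side. If only one coordinate remains, the left side is zero and the claim is clear. Otherwise, Lemma 14 applies to $\gamma$.

Starting from $r^{(M)}=r$, obtain $r^{(k-1)}$ from $r^{(k)}$ by removing a uniformly random token. Then $\mathbb Er^{(k)}=k\gamma$. Set
$$G_k\triangleq H(r^{(k)})+\mathbb E\log c_k(r^{(k)})-kB(\gamma),$$
so that $G_1=H(\gamma)-B(\gamma)=\Lambda(\gamma)$.

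Fix $k\ge2$, and write $z=r^{(k)}$ and $z'=r^{(k-1)}=z-\mathbf e_J$. The pairs $(z,J)$ and $(z',J)$ determine each other, so
$$H(z)-H(z')=H(J\mid z')-H(J\mid z).$$
From (3),
$$\frac{c_k(z)}{c_{k-1}(z')}=\frac k{z_J}\prod_{l\ne J}\Big(1-\frac{z'_l}k\Big).\tag{14}$$
Since $\Pr(J=j\mid z)=z_j/k$, we have $\mathbb E\log(k/z_J)=H(J\mid z)$. Since $J$ has law $\gamma$, we also have
$$-B(\gamma)=\mathbb E\log\frac{\gamma_J}{\prod_{l\ne J}(1-\gamma_l)}.$$
Combining these identities, and then using Jensen's inequality and Lemma 14, we find
$$G_k-G_{k-1}=\mathbb E\log\bigg(\frac{\gamma_J}{\Pr(J\mid z')}\prod_{l\ne J}\frac{1-z'_l/k}{1-\gamma_l}\bigg)\le\log\mathbb Ef(z'/k)\le\log\frac{k+1}k.$$
Summing over $k=2,\dots,M$ gives $G_M\le\Lambda(\gamma)+\log\frac{M+1}2$. $\blacksquare$

### F. Upper bounding the average permanent of the liftings

We can now combine the two estimates.

**Theorem 16.** *Let $\theta$ be a non-negative $m\times m$ matrix with $\operatorname{perm}(\theta)>0$, let $M\ge1$, and let $\Gamma$ be as in Definition 7. Then*
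$$\log\big\langle\operatorname{perm}(\theta^{\uparrow\mathbf P})\big\rangle\le M\beta_\theta(\Gamma)+\sum_{i=1}^mg(\gamma_i)+\frac m2\log\frac{M+1}2.$$

*Proof:* Apply Lemmas 13 and 15 to the row $r_i$ of the random exponent matrix, and average the two inequalities. The terms $\Lambda(\gamma_i)$ cancel, and (7) gives
$$H_{\rm in}(r_i)+\mathbb E\log c_M(r_i)\le MB(\gamma_i)+g(\gamma_i)+\frac12\log\frac{M+1}2.$$
Sum over $i$, and use Lemma 10 and (4). $\blacksquare$

### G. Bounding the degree-$M$ Bethe permanent

Call an entry of $\theta$ *essential* if it occurs in a positive permanent-product of $\theta$.

**Theorem 17.** *Let $\theta$ be a non-negative $m\times m$ matrix, and let $M\ge1$. Then*
$$\operatorname{perm}_{\mathrm B}(\theta)\le\operatorname{perm}_{\mathrm B,M}(\theta)\le(M+1)^{m/(2M)}\operatorname{perm}_{\mathrm B}(\theta).$$
*If $\operatorname{perm}(\theta)>0$, the upper bound is attained if and only if $m$ is even and, after permuting rows and columns, the essential entries of $\theta$ form $m/2$ diagonal blocks, each a positive $2\times2$ matrix of rank one.*

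*Proof:* As noted after Lemma 6, we may assume $\operatorname{perm}(\theta)>0$. The lower bound is the known one and follows by averaging Theorem 3(2). For the upper bound, Theorem 3(1) gives $\beta_\theta(\Gamma)\le\log\operatorname{perm}_{\mathrm B}(\theta)$, and Theorem 4 gives $g(\gamma_i)\le\frac12\log2$. By Theorem 16,
$$\log Z_M(\theta)\le M\log\operatorname{perm}_{\mathrm B}(\theta)+\frac m2\log(M+1).$$

We turn to the equality case. An exponent matrix with $\theta^R>0$ is a sum of permutation matrices, so it is supported on essential entries. Setting the other entries to zero therefore changes no $Z_M(\theta)$, and we assume that this has been done. The matrices in the statement then give equality by Example 5.

Conversely, suppose that equality holds. Then $g(\gamma_i)=\frac12\log2$ for every $i$. By Theorem 4, each row of $\Gamma$ has two entries equal to $1/2$, and hence so does each column. Every essential entry has $\gamma_{ij}>0$, because $M$ times a permutation matrix is an exponent matrix. So $\theta$ and $\Gamma$ have the same support. As a bipartite graph, this support is a disjoint union of cycles, each containing at least two rows.

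Consider the block of one cycle, and let $x$ and $y$ be its two positive permanent-products. The entries of an exponent matrix alternate between $k$ and $M-k$ along the cycle. By Lemma 6, the block contributes the factor $\sum_{k=0}^Mx^ky^{M-k}$ to $Z_M(\theta)$, and hence the factor $\max(x,y)$ to $\operatorname{perm}_{\mathrm B}(\theta)$. Its contribution to $Z_M(\theta)/\operatorname{perm}_{\mathrm B}(\theta)^M$ is at most $M+1$, with equality only if $x=y$. To reach $(M+1)^{m/2}$, there must be $m/2$ blocks, each of size $2\times2$ and each with $x=y$, that is, of rank one. $\blacksquare$

**Corollary 18.** *Let $M\ge1$.*

1. *For $\varepsilon>0$, the inequality $\operatorname{perm}_{\mathrm B,M}(\theta)\le e^{\varepsilon m}\operatorname{perm}_{\mathrm B}(\theta)$ holds for all $m$ and all non-negative $m\times m$ matrices $\theta$ if and only if $\log(M+1)\le2\varepsilon M$.*
2. *Let $\theta$ be a non-negative $m\times m$ matrix with $\operatorname{perm}(\theta)>0$, and let $\delta>0$. All but a fraction at most $e^{-\delta mM}$ of its liftings of degree $M$ satisfy*
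$$0\le\frac{\log\operatorname{perm}(\theta^{\uparrow\mathbf P})}{mM}-\frac{\log\operatorname{perm}_{\mathrm B}(\theta)}m\le\frac{\log(M+1)}{2M}+\delta.$$
3. *For the same $\theta$, the normalized mean exponent matrix $\Gamma$ nearly maximizes $\beta_\theta$:*
$$\beta_\theta(\Gamma)\ge\log\operatorname{perm}_{\mathrm B}(\theta)-\frac{m\log(M+1)}{2M}.$$

*Proof:* Part 1 follows from Theorem 17 and Example 5. In part 2, the lower bound is Theorem 3(2), and the upper bound follows from Theorem 17 by Markov's inequality. Part 3 follows from Theorems 16 and 4 and the inequality $Z_M(\theta)\ge\operatorname{perm}_{\mathrm B}(\theta)^M$. $\blacksquare$

## III. Conclusions

We showed that the average permanent of the degree-$M$ liftings of a non-negative $m\times m$ matrix exceeds the $M$th power of its Bethe permanent by a factor of at most $(M+1)^{m/2}$. For even $m$, this factor is attained, and the extremal matrices are the same for every $M$. A degree of order $\varepsilon^{-1}\log(1/\varepsilon)$ is therefore necessary and sufficient to guarantee a logarithmic error of at most $\varepsilon$ per row for matrices of all sizes.

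Two questions remain. For odd $m$, adding a $1\times1$ block to the matrices of Example 5 shows that the best factor lies between $(M+1)^{(m-1)/2}$ and $(M+1)^{m/2}$, but we have not determined it. We also do not know whether $\operatorname{perm}_{\mathrm B,M}(\theta)$ is non-increasing in $M$ for every $\theta$, as its upper bound is.

## Appendix: Example for the Bounds

**Example 19.** Let $\theta$ be the $3\times3$ all-one matrix. By concavity and symmetry, $\beta_\theta$ is maximized by the matrix with rows $\gamma=(\frac13,\frac13,\frac13)$. Since $B(\gamma)=\log\frac43$, we have $\operatorname{perm}_{\mathrm B}(\theta)=64/27$.

For $M=2$, there are $21$ exponent matrices, and each has weight one in Lemma 6. For $M=3$, there are $55$, and the only row with $c_3\ne1$ is $(1,1,1)$, for which $c_3=4/3$. This row occurs three times in one exponent matrix, once in $18$ of them, and not at all in the other $36$. Hence $Z_3(\theta)=\frac{64}{27}+24+36$.

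| $M$ | $Z_M(\theta)$ | $Z_M(\theta)/\operatorname{perm}_{\mathrm B}(\theta)^M$ | Bound $(M+1)^{3/2}$ of Theorem 17 | Bound $2^{3M/2}$ from (1) and [5] |
|---|---|---|---|---|
| 1 | 6 | 2.53 | 2.83 | 2.83 |
| 2 | 21 | 3.74 | 5.20 | 8 |
| 3 | 1684/27 | 4.68 | 8 | 22.63 |

The same $\gamma$ shows that Lemma 15 can be tight with more than two columns. Take $M=2$, and let $r$ be uniform on the six possible rows. The left side is $\log6$. Since $\Lambda(\gamma)=\log\frac94$, the right side is $\log\big(\frac{16}9\cdot\frac94\cdot\frac32\big)=\log6$. $\square$
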